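# Exact Sample Threshold for Global Identifiability of Complete Dictionary Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A square dictionary can be identified by minimizing its volume under $\ell_1$ constraints on the coefficient rows. For $k$ atoms and random sparse coefficients, published guarantees ask for $O(k\log k)$ samples, and simulations show a phase transition whose location has been unknown. We locate it exactly when the nonzeros follow any Gaussian scale mixture with a finite fourth moment, at every density $p$ above a value $p_0<1$ that depends on the mixture. The transition is the Donoho–Tanner curve of compressed sensing, and global and local identifiability set in together. For Laplacian nonzeros one can take $p_0=\pi/4$, and there are mixtures with $p_0$ arbitrarily small. For Gaussian nonzeros, the sufficiently scattered condition fails at the transition, and we replace it with a new deterministic condition. At all densities we find the exact local threshold and an explicit linear sample bound for global identifiability.**

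***Index Terms*—dictionary learning, volume minimization, phase transition, Gaussian scale mixture.**

## I. Introduction

Complete dictionary learning (DL) seeks a factorization $X=AS$ of $n$ samples in $\mathbb R^k$, with $A$ invertible and $S\in\mathbb R^{k\times n}$ sparse. The factors can be determined only up to permutation and scaling. The basic question is how many samples a given criterion needs to remove every other ambiguity.

Uniqueness under hard sparsity constraints is studied in [1]–[3], and local identifiability for $\ell_1$ criteria in [4], [5]. A nonrigorous replica calculation for a different criterion predicts that linearly many samples suffice [6].

Hu and Huang [7] introduced the $\ell_1$-constrained volume criterion and proved global identifiability when $S$ is *sufficiently scattered*. They gave an $O(k\log k)$ sample bound for Bernoulli–Gaussian coefficients. Sun and Huang [8] extended the deterministic theorem to complex matrices, stated the same bound for subexponential nonzeros, and simulated recovery for Laplacian ones. The criterion has since been used for blind system identification, where a sharp transition was observed empirically [9].

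Some restriction beyond that of [8] is necessary. With $\pm1$ nonzeros of density $p$, rotating two rows by $45^\circ$ multiplies their expected $\ell_1$ norms by $(2-p)/\sqrt2$ (cf. [10, Remark 15]). The criterion therefore fails for $p>2-\sqrt2$ as $n\to\infty$. We do not use the probabilistic bounds of [7], [8].

This paper finds the exact threshold. For a standard normal $\gamma$, put
$$\delta_*(p)=1-\min_{\lambda\ge0}\big\{p(1+\lambda^2)+(1-p)\,\mathrm E(|\gamma|-\lambda)_+^2\big\}.$$
This is the Donoho–Tanner curve [11], [12]. It is the largest ratio $k/n$ at which $\ell_1$ decoding [13] separates one $pn$-sparse vector from a *known* random $k$-dimensional subspace. We prove that, for $p\ge p_0$, it is also the threshold for identifying the *entire unknown* factorization. To our knowledge, no exact threshold for global identifiability by this criterion was known at any fixed density.

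Our tools come from several sources. The use of Gordon's inequality [14] for exact $\ell_1$ thresholds follows [15], [16]. The replacement arguments follow [17]–[19], the exponential-moment comparison follows [20], and the concavity argument for mixtures is in the spirit of [21]. What is new is a bound on all combinations of rows that stays tight at the threshold, together with a determinant argument that works without sufficient scattering.

## II. Identifiability of dictionary learning

Let $X=A_\natural S$ with $A_\natural$ invertible. The criterion of [7] is
$$\underset{A,Z}{\text{minimize}}\ |\det A|\quad\text{subject to}\quad X=AZ,\quad \|Z_{j,:}\|_1\le1\ \ (j=1,\dots,k).\tag{1}$$
Let $\widetilde S$ be $S$ with its rows scaled to unit $\ell_1$ norm, and put $R(w)=\log\|w^\top\widetilde S\|_1$. Norms without a subscript are Euclidean or spectral.

If $S$ has rank $k$, every feasible $Z$ is $W\widetilde S$ for an invertible $W$, and the best row scaling makes all constraints active. So (1) amounts to minimizing
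$$J(W)=\sum_{i=1}^kR(w_i)-\log|\det W|$$
over invertible matrices whose rows $w_i^\top$ are unit vectors. The true factorization has $J(I)=0$.

**Definition 1** (Identifiability). $S$ is *globally identifiable* if it has rank $k$ and $J(W)>0$ unless $W$ is a signed permutation. It is *locally identifiable* if $J(W)>0$ for all $W\ne I$ near $I$.

$S$ is sufficiently scattered [7], [8] when $R(w)>0$ for every unit $w$ other than the $\pm e_j$. This implies global identifiability by Hadamard's inequality $|\det W|\le1$. The condition below allows $R$ to be negative.

**Definition 2** (Tilt). Up to sign, write a unit vector as
$$w=ue_j+tv,\qquad u=\|w\|_\infty,\quad t=\sqrt{1-u^2},\quad \|v\|=1,\quad v_j=0.\tag{2}$$
We call $j$ its *leading index* and $t$ its *tilt*.

**Assumption 1** ($(\epsilon,q)$-scattered). There is a symmetric matrix $B$ with $\operatorname{tr}B=0$ and $\|B\|\le q/\epsilon$ such that every unit $w$ satisfies:

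1) $R(w)\ge-qt^2/\epsilon$;
2) $R(w)\ge w^\top Bw+\epsilon qt$;
3) $R(w)\ge\epsilon qt^2$ if $\|v_{T^c}\|\le\epsilon$ for some index set $T$ with $|T|\le\epsilon k$.

Condition 2 excludes competitors that change many rows, since $w^\top Bw$ sums to zero over any orthonormal basis. Condition 3 excludes those that change few rows.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is $q_0>0$, independent of $k$ and $n$, such that every $(\epsilon,q)$-scattered matrix with $0<q\le q_0$ is globally identifiable.*

*Proof.* Constants $C$ depend only on $\epsilon$. Condition 1 gives full rank. Suppose $J(W)\le0$, and decompose each row as in (2). Put
$$\Sigma_1=\sum_it_i,\qquad\Sigma_2=\sum_it_i^2,\qquad D=-\log|\det W|\ge0.$$
Condition 1 gives $D\le Cq\Sigma_2$.

The eigenvalues $x_l$ of $W^\top W$ sum to $k$, and $\sum_l\log x_l=-2D$. Pinsker's inequality gives $\sum_l|x_l-1|\le2\sqrt{kD}$. Summing condition 2 over the rows yields
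$$\epsilon q\Sigma_1\le-\operatorname{tr}\big(B(W^\top W-I)\big)\le(2q/\epsilon)\sqrt{kD}.$$
Hence $\Sigma_1^2\le Cqk\Sigma_2$.

Discard the $\lfloor\epsilon k/2\rfloor$ rows of largest tilt, and let $U$ index the others. Each row in $U$ has $t_i\le2\Sigma_1/(\epsilon k)$. Since $\Sigma_2\le k$,
$$\max_{i\in U}t_i\le C\sqrt q,\qquad\sum_{i\in U}t_i^2\le Cq\Sigma_2.\tag{3}$$
Let $U'\subseteq U$ contain the first row with each leading index that occurs in $U$. Let $T$ be the set of indices that do not occur, so $|U'|=|T^c|$.

For small $q$, each row in $U\setminus U'$ lies within $1/e$ of the line through an earlier row. Gram–Schmidt then gives $|U\setminus U'|\le D\le Cqk$. Thus $|T|\le\epsilon k$ for small $q$.

The orthogonal polar factor $O$ of $W$ satisfies
$$\|W-O\|_F^2=\sum_l(\sqrt{x_l}-1)^2\le\sum_l(x_l-1-\log x_l)=2D.$$
Orthogonality and $|U'|=|T^c|$ give $\|O_{U'^c,T^c}\|_F=\|O_{U',T}\|_F$. By (3),
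$$\|W_{U'^c,T^c}\|_F\le\|W_{U',T}\|_F+2\sqrt{2D}\le C\sqrt{q\Sigma_2}.$$
Using (3) again for the rows in $U'$, we obtain $\sum_it_i^2\|(v_i)_{T^c}\|^2\le Cq\Sigma_2$.

The rows with $\|(v_i)_{T^c}\|>\epsilon$ therefore contribute at most $Cq\Sigma_2$ to $\Sigma_2$. Apply condition 1 to these rows and condition 3 to the rest:
$$0\ge\sum_iR(w_i)\ge q(\epsilon-Cq)\Sigma_2.$$
For small $q$ this forces $\Sigma_2=0$, so $W$ is a signed permutation. □

## III. Exact sample complexity analysis

**Assumption 2** (Bernoulli–scale-mixture model). The entries of $S$ are independent copies of $bg$, where $g=\sqrt V\gamma$. Here $b,V,\gamma$ are independent, $b$ is Bernoulli with mean $p\in(0,1)$, $\gamma$ is standard normal, $V>0$, and $\mathrm EV^2<\infty$.

The model covers Gaussian and Laplacian nonzeros, and all densities proportional to $e^{-|x|^\alpha}$ with $0<\alpha\le2$ [21]. Rescaling does not affect identifiability, so we take $\mathrm E(bg)^2=1$ and write
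$$q=1-p,\qquad m=\sqrt{2/\pi},\qquad\rho=\mathrm E|bg|\le m\sqrt p,\qquad d=(\rho-mp)_+.$$

**Definition 3** (Threshold functions). Let $H_\lambda(x)=\max_{|y|\le1}(xy-\lambda y^2/2)$ be the Huber function. For $a\ge0$, put
$$\delta_a(p)=\max_{\lambda\ge0}\big\{2\lambda q\,\mathrm EH_\lambda(\gamma)-p\lambda^2-2a\lambda\big\}.$$

Since $2\lambda H_\lambda(x)=x^2-(|x|-\lambda)_+^2$, we have $\delta_0=\delta_*$. The bounds $|x|-\lambda/2\le H_\lambda(x)\le|x|$ give
$$m^2q^2\le\delta_*(p)\le m^2q^2/p,\qquad\delta_d(p)\ge m^2(1-\sqrt p)^2.\tag{4}$$

We use the following comparison theorem.

**Theorem 2** (Gordon's inequality [14]). *Let $X_{ab}$ and $Y_{ab}$ be continuous Gaussian processes on a product of compact sets, with equal means. Suppose $\operatorname{Cov}(X_{ab},X_{a'b'})\ge\operatorname{Cov}(Y_{ab},Y_{a'b'})$, with equality when $a=a'$. Then $\mathrm E\min_a\max_bX_{ab}\ge\mathrm E\min_a\max_bY_{ab}$.*

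Our main result is the following.

**Theorem 3.** *Let $S$ follow Assumption 2 with $p$ and the law of $g$ fixed, and let $k,n\to\infty$ with $k/n\to\delta\in(0,1)$. If $g$ is not Gaussian, set*
$$p_0=\frac\pi2\,\frac{(\mathrm E|g|)^2}{\mathrm Eg^2}<1.$$
*If $g$ is Gaussian, let $p_0<1$ be a suitable absolute constant. With probability tending to one:*

1) *If $\delta>\delta_*(p)$, then $S$ is neither locally nor globally identifiable.*
2) *If $\delta<\delta_*(p)$, then $S$ is locally identifiable. If also $p\ge p_0$, it is globally identifiable.*
3) *For every $p$, if $\delta<\delta_d(p)$, then $S$ is sufficiently scattered, and hence globally identifiable.*

*Proof.* Let $S_i$ be the columns of $S$ and $s$ a generic column. Write $P_n$ for the average over columns and $P$ for expectation over $s$. "With high probability" means with probability tending to one. All $o_P(1)$ terms are uniform in the vectors and indices involved.

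Seginer's theorem [22] bounds $\mathrm E\|S\|^2$ by a constant times the sum of the expected largest squared row and column norms. The fourth moment assumption therefore gives $\mathrm E\|S\|^2=O(n)$. By a union bound, it also gives $r_l:=\|S_{l,:}\|_1/n=\rho+o_P(1)$.

For $x\ge0$ and $v_j=0$, define
$$\phi_{x,v}(s)=|xs_j+v^\top s|-|xs_j|,\qquad\Delta_j(x,v)=P_n\phi_{x,v}.$$
The function $\phi_{x,v}$ is 1-Lipschitz in $v^\top s$ and vanishes when $v^\top s=0$. It is nonincreasing in $x$, with limit
$$\phi_{\infty,v}(s)=\operatorname{sgn}(s_j)\,v^\top s+\mathbf 1_{\{s_j=0\}}|v^\top s|.$$

For $w=ue_j+tv$ with $u\ge0$, $t>0$ and $\|v\|=1$, we have exactly $\|w^\top\widetilde S\|_1=u+(t/r_j)\Delta_j(u/t,v')$, where $v'_l=r_jv_l/r_l$. Consequently
$$\|w^\top\widetilde S\|_1=u+\frac t\rho\,\Delta_j(u/t,v)+o_P(1)\,t.\tag{5}$$
The error is proportional to $t$, which lets us treat vectors arbitrarily close to an axis.

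*a) Two preliminary lemmas:* Call $v$ *flat* if $\|v\|\le1$ and $\|v\|_\infty\le k^{-2/5}$.

**Lemma 1** (Concentration and universality).

*(i) Consider $e^{o(n)}$ variables $Z=\inf_{v\in\mathcal C}\Delta_j(x,v)$, each with a deterministic index $j$, value $x\in[0,\infty]$ and subset $\mathcal C$ of the unit ball. Then $\max|Z-\mathrm EZ|=o_P(1)$.*

*(ii) Let $\mathcal V$ be a set of flat vectors and let $\ell_1,\dots,\ell_n$ be 1-Lipschitz. Replacing $S$ by a standard Gaussian matrix changes $\mathrm E\inf_{v\in\mathcal V}\frac1n\sum_i\ell_i(v^\top S_i)$ by $o(1)$, uniformly in $\mathcal V$ and the $\ell_i$.*

*Proof.* (i) Clipping each $v^\top S_i$ to $[-\Lambda,\Lambda]$ changes every $Z$ by at most $\|S\|^2/(\Lambda n)$. One column then affects the infimum by at most $2\Lambda/n$. Apply the bounded differences inequality and a union bound, and then let $\Lambda\to\infty$.

(ii) Replace $\mathcal V$ by an $\epsilon$-net of at most $(3/\epsilon)^k$ of its points, and mollify the $\ell_i$ at scale $\epsilon$. This costs $O(\epsilon)$ in expectation. Next replace the minimum by
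$$-\frac1{\beta n}\log\sum_v\exp\Big(-\beta\sum_i\ell_i(v^\top S_i)\Big),$$
at a cost of at most $k\log(3/\epsilon)/(\beta n)$. The third derivative of this function in any entry of $S$ is bounded by $C_{\epsilon,\beta}k^{-6/5}/n$.

Replace the $kn$ entries one at a time. Their first two moments match, so Taylor's theorem bounds the total change by $O_{\epsilon,\beta}(k^{-1/5})$. Let $k\to\infty$, then $\beta\to\infty$, then $\epsilon\to0$. □

**Lemma 2** (Expected norms). *For $w$ as in (2), put*
$$\mu(w)=\frac{\mathrm E|w^\top s|}\rho-1,\qquad \kappa(t)=t-\frac{t^2}{1+\max(t,u)}\ge\frac t2.$$
*Then $\mu(w)\ge pqt/4$ and $\mu(w)\ge q\big(\kappa(t)-\sqrt q\,t\big)$.*

*Proof.* Integrating the normal variables and applying Jensen's inequality to the $\sqrt{V_l}$ gives $\mathrm E|w^\top s|\ge(\rho/p)\,\mathrm E(\sum_lw_l^2b_l)^{1/2}$.

Let $Y=\sum_{l\ne j}w_l^2(1-b_l)$, and let $Y_l$ be this sum without its $l$th term. Conditioning on $b_j$ shows that the last expectation is at least $qpt+p\,\mathrm E\sqrt{1-Y}$. With $\psi(y)=1/(1+\sqrt{1-y})$, this gives
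$$\mu(w)\ge qt-\mathrm E[Y\psi(Y)]=qt-q\sum_{l\ne j}w_l^2\,\mathrm E\psi(w_l^2+Y_l).$$

Since $\psi(y)\le(1+y)/2$ and $w_l^2\le1/2$, each expectation is at most $(1+pw_l^2+qt^2)/2\le1-p/4$. This proves the first bound. For the second, use $\psi(y+y')\le\psi(y)+\sqrt{y'}$, $\mathrm E\sqrt{Y_l}\le\sqrt q$, and $w_l^2\le\min(u^2,t^2)$. □

We will apply Theorem 2, for $\|v\|=\tau$ and $y\in[-1,1]^n$, to
$$\begin{aligned}X_{vy}&=y^\top z+y^\top Gv+\tau\|y\|\gamma,\\Y_{vy}&=y^\top z+\tau y^\top h+\|y\|\,v^\top h'.\end{aligned}\tag{6}$$
Here $z$ is fixed and $G,h,h',\gamma$ are independent standard Gaussians. The covariance difference is $(\tau^2-v^\top v')(\|y\|\|y'\|-y^\top y')\ge0$. It vanishes if $v=v'$ or $y=y'$, so either variable may be the minimizing one. Put
$$\eta_\lambda=q\,\mathrm EH_\lambda(\gamma)-\frac{p\lambda}2-\frac\delta{2\lambda}.$$
Then $\delta<\delta_a(p)$ exactly when $\eta_\lambda>a$ for some $\lambda>0$.

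*b) Failure when $\delta>\delta_*$:* First suppose that rows $2,\dots,k$ of $S$ form a standard Gaussian matrix $G^\top$. Let $\mathcal Y$ consist of the $y\in[-1,1]^n$ with $y_i=\operatorname{sgn}S_{1i}$ whenever $S_{1i}\ne0$. The minimax theorem gives
$$\min_{\|v\|\le1}\Delta_1(\infty,v)=-\frac1n\min_{y\in\mathcal Y}\|G^\top y\|.$$
Condition on the first row and use (6) with $z=0$ and $\tau=1$. Since $\|h'\|/\sqrt n\to\sqrt\delta$ in mean,
$$\mathrm E\min_{y\in\mathcal Y}\|G^\top y\|\ge\mathrm E\min_{y\in\mathcal Y}\big(y^\top h+\sqrt{\delta n}\,\|y\|\big)-o(n).$$

Write $\sqrt{\delta n}\|y\|=\min_{\lambda>0}\{\lambda\|y\|^2/2+\delta n/(2\lambda)\}$. With high probability, the minimizing $\lambda$ lies in $[\sqrt\delta,2\sqrt{\delta/p}]$ for every $y\in\mathcal Y$. For fixed $\lambda$, the minimization over $y$ separates by coordinate. Its value divided by $n$ tends to $-\eta_\lambda$, uniformly on this interval because it is Lipschitz in $\lambda$.

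Now $-\eta_\lambda\ge(\delta-\delta_*)/(2\lambda)$, and the normalized minima are bounded in $L^2$. Hence $\mathrm E\min_{\|v\|\le1}\Delta_1(\infty,v)\le-c+o(1)$ for some $c>0$.

A minimizer can be chosen with a rotation invariant law, so it is flat with high probability. Restricting to flat vectors thus changes the expectation by $o(1)$. Apply Lemma 1(ii) conditionally on the first row, and then Lemma 1(i). In the original model, with high probability some $v$ has $\Delta_1(\infty,v)<0$.

Adding a small positive multiple of $v^\top S$ to the first row then lowers its $\ell_1$ norm. This operation has determinant one, so $J<0$ arbitrarily near $I$. This proves part 1.

*c) A lower bound when $\delta<\delta_*$:* We show that for some $c>0$, with high probability, every unit $w$ satisfies
$$\|w^\top\widetilde S\|_1\ge1+ct-(d'/\rho)t^2.\tag{7}$$
Here $d'=0$ if $\delta<\delta_d$, and $d'=d$ otherwise. In either case, fix $\lambda>0$ with $\eta':=\eta_\lambda-(d-d')>0$.

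Fix $j$ and $0<x<\infty$, and consider unit vectors $v$ with $v_j=0$ and $\|v\|_\infty\le x$. Split $v=a+v^0$, where $a$ contains the entries exceeding $k^{-2/5}$ in magnitude, and put $\tau=\|v^0\|$. Then $v^0$ is flat and $a$ has at most $k^{4/5}$ nonzeros.

Partition these vectors into $e^{o(n)}$ cells, on each of which the support of $a$ is fixed and $(a,\tau)$ varies by at most $\epsilon$. Choose a representative $(a,\tau)$ in a cell $\mathcal C$.

Replacing the large part of every $v\in\mathcal C$ by this $a$ changes $\mathrm E\inf_{\mathcal C}\Delta_j$ by $O(\epsilon)$. Condition on row $j$ and the rows in the support of $a$, and make the other rows Gaussian by Lemma 1(ii). At a further cost of $O(\epsilon)$, move each $v^0$ to the sphere of radius $\tau$. Then enlarge the infimum to that whole sphere.

Apply (6) with $z_i=xS_{ji}+a^\top S_i$, using
$$\|y\|\,v^{0\top}h'\ge-\lambda\tau\|y\|^2/2-\tau\|h'\|^2/(2\lambda).$$
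Maximizing over $y$ coordinate by coordinate gives
$$\begin{gathered}\mathrm E\inf_{v\in\mathcal C}\Delta_j(x,v)\ge\Phi-\rho x-O(\epsilon)-o(1),\\\Phi=\mathrm EH_{\lambda\tau}(xs_j+a^\top s+\tau\gamma)-\frac{\tau\delta}{2\lambda}.\end{gathered}\tag{8}$$
The errors are uniform in $j$, $x$ and $\mathcal C$.

We bound $\Phi$ in two ways. Put $r^2=x^2+\|a\|^2$ and $\omega^2=r^2+\tau^2=1+x^2$. Given the $b_l$ and $V_l$, the argument of $H_{\lambda\tau}$ is normal, and its variance is a fixed convex combination of the numbers $r^2b_lV_l+\tau^2$. The map $y\mapsto H_{\lambda\tau}(\sqrt y\,\gamma)$ is concave. The expectation in $\Phi$ is therefore at least $\mathrm EH_{\lambda\tau}(\sqrt{r^2bV+\tau^2}\,\gamma)$. Separating $b=0$ from $b=1$ gives
$$\begin{aligned}\Phi&\ge\eta_\lambda\tau+mp\,\mathrm E\sqrt{r^2V+\tau^2}\\&\ge\eta_\lambda\tau+\sqrt{\rho^2r^2+m^2p^2\tau^2}\\&\ge\eta_\lambda\tau+\rho\omega-d\tau^2/\omega\\&\ge\rho\omega+\eta'\tau-d'/\omega.\end{aligned}\tag{9}$$
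The second line is Jensen's inequality. The third is immediate if $d=0$. Otherwise it follows by rationalizing, since the square root is at least $mp\omega$.

On the other hand, $H_{\lambda\tau}(y)\ge|y|-\lambda\tau/2$ and $\|a\|_\infty\le x$. Lemma 2 and $r\ge\omega-\tau$ give
$$\Phi\ge\rho\omega+\frac{\rho pq}4\|a\|-\Big(\rho+\frac\lambda2+\frac\delta{2\lambda}\Big)\tau.\tag{10}$$
Average (9) and (10), with a sufficiently small weight on (10). Since $\|a\|+\tau\ge1$, we get $\Phi\ge\rho\omega+c_1-d'/\omega$, with $c_1>0$ independent of $x$ and the cell.

Thus the expectation in (8) is at least $\Gamma(x)-O(\epsilon)-o(1)$, where
$$\Gamma(x)=\rho\big(\sqrt{1+x^2}-x\big)+c_1-\frac{d'}{\sqrt{1+x^2}}.$$
Monotone convergence extends this bound to $x=\infty$.

The function $\Gamma$ is continuous on $[0,\infty]$. Choose a finite grid containing $\infty$ such that $\Gamma$ varies by at most $\epsilon$ between grid points. Rounding $x$ upward preserves $\|v\|_\infty\le x$ and cannot increase $\Delta_j$. Apply Lemma 1(i) to all indices, grid points and cells, and let $\epsilon\to0$. We obtain $\Delta_j(x,v)\ge\Gamma(x)-o_P(1)$ for all admissible $(j,x,v)$. Substituting $x=u/t$ in (5) proves (7).

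By (7), $R(w)>0$ for all sufficiently small positive tilts, so Hadamard's inequality gives local identifiability. If $\delta<\delta_d$, then $R(w)>0$ for every positive tilt, which is part 3.

For non-Gaussian $g$, the inequality $p\ge p_0$ is equivalent to $\rho\le mp$. Then $d=0$ and $\delta_d=\delta_*$. Only the global statement for Gaussian $g$ remains.

*d) Cancelling the quadratic fluctuation:* Now let $g$ be Gaussian, so $\rho=m\sqrt p$. Assume $q\le1/2$ and $\delta<\delta_*$. By (4), $\sqrt\delta\le mq/\sqrt p$. From here on, constants $C$ are absolute.

Set $M=SS^\top/n$ and $B=(M-\operatorname{diag}M)/2$. The columns are isotropic and subgaussian. By the covariance bound [23, Theorem 4.6.1], outside an event of probability $2e^{-k}$,
$$\|M-I\|\le C\sqrt\delta,\qquad\|B\|\le Cq.\tag{11}$$

For fixed $j$ and $x$, the process $v\mapsto(P_n-P)\phi_{x,v}$ has increments of subgaussian norm at most $C\|v-v'\|/\sqrt n$. Dudley's chaining bound [23, Section 8.1] on the unit ball gives, outside an event of probability $2e^{-k}$,
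$$\sup_{\|v-v'\|\le\epsilon}\big|(P_n-P)(\phi_{x,v}-\phi_{x,v'})\big|\le C\epsilon\sqrt{\delta\log(3/\epsilon)}.\tag{12}$$

For $t\in[0,1]$ and $u=\sqrt{1-t^2}$, define
$$F_{t,v}(s)=\frac{\phi_{u/t,v}(s)}\rho-us_j\,v^\top s-\frac t2(v^\top s)^2.$$
Since $M_{ll}=1+o_P(1)$, equation (5) becomes
$$\|w^\top\widetilde S\|_1-1-w^\top Bw=\mu(w)+t(P_n-P)F_{t,v}+o_P(1)\,t.\tag{13}$$
The next lemma bounds the fluctuation in (13) with a constant small enough for the mean to dominate it.

**Lemma 3.** *Put $\sigma^2=(\pi-3)/2$, $L^2=\pi/2-1$, and*
$$\nu(t)=\min\Big\{L,\sqrt{(\sigma^2/t^2+L^2/8)\log9}\Big\},\qquad\nu(0)=L.$$
*For each $\zeta>0$ there is $q_1>0$ with the following property. If $q\le q_1$, then for each fixed $j$ and $t$, with exponentially small failure probability,*
$$\sup_{\|v\|=1,\ v_j=0}(P-P_n)F_{t,v}\le(\nu(t)+\zeta)\sqrt\delta.$$

*Proof.* Take an $\epsilon$-net $\mathcal N$ of this sphere with $\log|\mathcal N|\le Kk$, where $K=\log(3/\epsilon)$. By (11) and (12), restricting to the net costs at most $C\epsilon\sqrt{K\delta}$.

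Uniformly in $t$ and $v$, we have $\Pr(|F_{t,v}|>y)\le2e^{-y/C}$. Let $F_v^\Lambda$ be $F_{t,v}$ clipped to $[-\Lambda,\Lambda]$. The remainder has $r$th absolute moment at most $2e^{-\Lambda/C}r!\,C^r$. By Bernstein's inequality in moment form [24, Theorem 2.10] and a union bound, clipping costs at most $C(e^{-\Lambda/C}\sqrt{K\delta}+K\delta)$.

Let $h$ be a standard Gaussian vector in $\mathbb R^k$, and let $F_v^0$ be $F_{t,v}(h)$ with $\rho$ replaced by $m$. Let $(Z_v)_{v\in\mathcal N}$ be a centered Gaussian vector with the covariance of $(F_v^0)$.

Under the coupling $s_l=b_lh_l/\sqrt p$, we have $\|F_{t,v}(s)-F_v^0\|_{L^2}\le Cq^{1/4}$. Indeed, the event $b_j=0$ has probability $q$, and both variables are bounded in $L^4$. On $b_j=1$, use the homogeneity of $\phi$, its Lipschitz property, and $\|\sum_lv_l(1-b_l)h_l\|_{L^4}\le Cq^{1/4}$. Hence the covariances of $Z$ and of
$$\xi_i=\big(PF_v^\Lambda-F_v^\Lambda(S_i)\big)_{v\in\mathcal N}$$
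differ entrywise by at most $\chi=C(q^{1/4}+e^{-\Lambda/C})$.

In $\mathrm E\log\sum_v\exp(\theta\sum_i\xi_{i,v})$, replace the $\xi_i$ one at a time by independent copies of $Z$. Let $\langle\cdot\rangle$ denote the average over $\mathcal N$ with the exponential weights of the other summands. Taylor's theorem gives
$$\Big|\log\langle e^{\theta\xi}\rangle-\theta\langle\xi\rangle-\frac{\theta^2}2\big(\langle\xi^2\rangle-\langle\xi\rangle^2\big)\Big|\le C\theta^3\langle|\xi|^3e^{2\theta|\xi|}\rangle.$$
For small $\theta$, each replacement therefore costs at most $\theta^2\chi+C\theta^3$. It follows that
$$\mathrm E\max_v\frac1n\sum_i\xi_{i,v}\le\frac{\mathrm E\max_vZ_v}{\sqrt n}+\frac{Kk}{\theta n}+\theta\chi+C\theta^2.$$
The clipped maximum concentrates exponentially about its mean, by bounded differences.

Set $\theta=\beta\sqrt\delta$. Choose $\epsilon$ small, then $\beta$ large, then $\Lambda$ large, and finally $q_1$ small. All the errors above then total less than $\zeta\sqrt\delta$. It remains to show that $\mathrm E\max_vZ_v\le\nu(t)\sqrt k$.

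Let $f(y)=|y|/m-y^2/2$. Direct calculation gives $\operatorname{Var}f(\gamma)=\sigma^2$ and $\mathrm Ef'(\gamma)^2=L^2$. For $t>0$,
$$tF_v^0=f(uh_j+tv^\top h)-f(uh_j),$$
while $F_v^0=f'(h_j)v^\top h$ for $t=0$. The Hermite expansion of $f$, together with $1-r^i\le i(1-r)$ for $|r|\le1$, gives $\mathrm E(Z_v-Z_{v'})^2\le L^2\|v-v'\|^2$. The Sudakov–Fernique inequality yields $\mathrm E\max_vZ_v\le L\sqrt k$.

Suppose now that $\nu(t)<L$, which implies $\ell:=Lt>\sigma$. Let $Z'_v$ be centered Gaussian with the covariance of $f(uh_j+tv^\top h)$. It has the same increments as $tZ_v$, and hence the same expected maximum.

With $\gamma$ independent, the process $Z'_v+\sqrt{\ell^2-\sigma^2}\,\gamma$ has the same variances as $\ell v^\top h$, and covariances at least as large. Slepian's and Jensen's inequalities give, for $a>0$,
$$a\,\mathrm E\max_vZ'_v+\frac{a^2(\ell^2-\sigma^2)}2\le\log\mathrm Ee^{a\ell\|h\|}\le\frac{9a^2\ell^2}{16}+\frac k2\log9.$$
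The last step uses $a\ell\|h\|\le\frac9{16}a^2\ell^2+\frac49\|h\|^2$. Optimizing over $a$ gives $\mathrm E\max_vZ'_v\le\sqrt{k(\sigma^2+\ell^2/8)\log9}$, as required. □

*e) Verifying Assumption 1:* We first check that
$$\kappa(t)-mt\nu(t)\ge t/40\qquad(0\le t\le1).\tag{14}$$
The function $\kappa$ equals $t+\sqrt{1-t^2}-1$ on $[0,1/\sqrt2]$ and $t/(1+t)$ on $[1/\sqrt2,1]$. It is concave on each interval.

For $t\le0.6$ we have $\kappa(t)\ge2t/3$, while $mL<0.603$. For $t\ge0.6$, bound $mt\nu(t)$ by the convex function $m\sqrt{(\sigma^2+L^2t^2/8)\log9}$. At $t=0.6,\ 1/\sqrt2,\ 1$, this function is below $0.368,\ 0.386,\ 0.446$, while $\kappa$ equals $0.4,\ \sqrt2-1,\ 0.5$. The difference is concave between consecutive points and exceeds $1/40$ at each of them. This proves (14).

Estimates for fixed $j$ and $t$ extend to all $j$ and $t$, as follows. The mean $P\phi_{x,v}$ is Lipschitz in $x$, and
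$$0\le P\phi_{x,v}-P\phi_{\infty,v}\le2\,\mathrm E\big[|v^\top s|\,\mathbf 1_{\{0<x|s_j|<|v^\top s|\}}\big]\le C/x.$$
Round $t$ down to a fine finite grid containing $0$. By the monotonicity of $\phi$ and (11), this raises $(P_n-P)\phi_{u/t,v}$ and $(P_n-P)F_{t,v}$ by an arbitrarily small amount, uniformly in $v$. Since $\nu$ is continuous, a union bound over $j$ and the grid suffices.

Combine (13), (14), Lemmas 2 and 3, and $\sqrt\delta\le mq/\sqrt p$. For a small absolute $\zeta$ and all sufficiently small $q$, with high probability,
$$\|w^\top\widetilde S\|_1\ge1+w^\top Bw+qt/50.$$
As $B$ has zero diagonal, $|w^\top Bw|\le Cqt$. Taking logarithms gives $R(w)\ge w^\top Bw+qt/100$ for small $q$. This is condition 2.

Since $d/\rho=1-\sqrt p\le q$, inequality (7) gives $R(w)\ge-2qt^2$. This is condition 1.

For condition 3, the vectors in the unit ball with at most $\epsilon k$ nonzeros have an $\epsilon$-net of size $\exp(C\epsilon k\log(3/\epsilon))$. A subgaussian union bound on this net, together with (12), shows that
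$$(P_n-P)\phi_{u/t,v}\ge-C\sqrt{\epsilon\delta\log(3/\epsilon)}$$
whenever $\|v_{T^c}\|\le\epsilon$ for some $|T|\le\epsilon k$. For a small absolute $\epsilon$ and small $q$, equation (5) and Lemma 2 then give $\|w^\top\widetilde S\|_1\ge1+qt/4$. Hence $R(w)\ge qt/5$.

Decrease $\epsilon$ if necessary so that $\epsilon\le1/100$ and (11) gives $\|B\|\le q/\epsilon$. Then $S$ is $(\epsilon,q)$-scattered with high probability, for every $q$ below an absolute constant and every $\delta<\delta_*(p)$. Theorem 1 completes the proof. □

The Gaussian case cannot be obtained from sufficient scattering.

**Corollary 1.** *In the Bernoulli–Gaussian model, let $p\ge p_0$ and $(1-\sqrt p)^2<\delta<\delta_*(p)$. With probability tending to one, $S$ is globally identifiable but not sufficiently scattered.*

*Proof.* Let $G$ be an $n\times(k-1)$ standard Gaussian matrix. Its smallest singular value is $(1-\sqrt\delta+o_P(1))\sqrt n$ [25], and the corresponding singular vectors are uniformly distributed. The right singular vector $v$ is therefore flat with high probability, and $\|Gv\|_1/n\to m(1-\sqrt\delta)$.

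By Lemma 1, the original model has a flat unit vector $v$ with $v_1=0$ and $\Delta_1(0,v)\le m(1-\sqrt\delta)+o_P(1)$. Equation (5) with $u=0$ gives
$$\|v^\top\widetilde S\|_1\le\frac{1-\sqrt\delta}{\sqrt p}+o_P(1),$$
which is less than one with high probability. Identifiability follows from Theorem 3. □

By (4), the threshold for $n/k$ is asymptotic to $\frac\pi2(1-p)^{-2}$ as $p\to1$. Sufficient scattering needs asymptotically at least $4(1-p)^{-2}$, which is more than 2.5 times as many samples.

## IV. Numerical values

The table evaluates the formulas of Theorem 3 for Laplacian nonzeros, the model simulated in [8]. Its entries are rounded asymptotic values of $n/k$, not simulation results.

| $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| Not identifiable below $1/\delta_*$ | 1.49 | 2.82 | 5.93 | 17.1 | 38.9 | 157 |
| Globally identifiable above $1/\delta_d$ | 2.51 | 5.43 | 10.8 | 23.1 | 38.9 | 157 |

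The two rows coincide for all $p\ge\pi/4$. For a density proportional to $e^{-|x|^\alpha}$ with $\alpha<2$,
$$p_0=\frac\pi2\cdot\frac{\Gamma(2/\alpha)^2}{\Gamma(1/\alpha)\Gamma(3/\alpha)},$$
where $\Gamma$ now denotes the gamma function. This equals $3\pi/20\approx0.47$ at $\alpha=1/2$ and tends to zero with $\alpha$. Every point of the Donoho–Tanner curve is thus the exact global threshold for some member of this family.

## V. Conclusion

For Gaussian scale mixtures with a finite fourth moment and $p\ge p_0$, volume minimization identifies a complete dictionary globally as soon as it does so locally. This happens at $n/k=1/\delta_*(p)$, whatever the mixture. For Gaussian nonzeros it happens strictly before sufficient scattering holds.

Below $p_0$ we have determined the local threshold but only bounded the global one. The Gaussian value of $p_0$ produced by the proof is close to one, and we have not computed it. The results concern real coefficients and the global optimum of (1), and they do not assert that an efficient algorithm finds that optimum.
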